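\documentclass[letterpaper]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{times}

\renewcommand{\P}{\mathcal{P}}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}

\begin{document}
\title{How well can homogeneous or efficient voting rules approximate
Young scores?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{quote}
The Young score of a candidate is the least number of voters whose deletion
leaves that candidate beating or tying every rival. Covey and Homan asked for
its optimal polynomial-time approximation, and remarked that its distance from
the homogeneous version of the score had not been examined. We show that, with
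$m$ candidates, both questions lead to the ratio
$(\sqrt m/2)^m e^{\pm O(m^{3/5})}$. Unconditionally, this is the best ratio
attainable by a homogeneous voting rule, that is, one whose outcome does not
change when the electorate is replicated. Unless $\P=\NP$, it is also the best
ratio attainable in polynomial time when ballots come with multiplicities
written in binary. Young's linear program attains it in both cases. When
ballots are listed one by one we obtain a reduction rather than a threshold: a
polynomial-time approximation with an efficiently computable ratio
$\rho(m)\le m^{(1/2-\varepsilon)m}$ yields an exact algorithm whose running
time is polynomial in the input length and $\rho(O(m))$. We also show that the
greedy rule for which Covey and Homan state an $O(\log m)$ ratio has unbounded
ratio on eight candidates.
\end{quote}
\end{abstract}

\section{Introduction}
An election need not have a candidate who holds its own against every rival in
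pairwise majority contests. Young~\cite{You77} proposed electing a candidate
who does so once the fewest voters are disregarded. We call that number of
voters the candidate's Young score. Dodgson's score is defined in the same way,
but counts swaps of adjacent candidates on ballots. Both scores are hard to
compute, and neither rule is homogeneous: replacing every voter by $k$
identical voters can change the winner~\cite{Fis77}. One may therefore ask how
closely an efficient rule, or a homogeneous one, can follow them.

Covey and Homan~\cite{CH08} treat the two scores in a common greedy framework.
They analyze the Dodgson case, obtaining ratio $O(\log m)$ for $m$ candidates,
and state the same ratio for the Young score by analogy. Their rule repeatedly
deletes a voter whose removal reduces as many as possible of the candidate's
pairwise deficits.

A small example shows where the analogy breaks. Let $c$ have the seven rivals
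$a,b,d_0,\ldots,d_4$, with indices taken modulo five, and describe each voter
by the set of rivals ranked above $c$:
\[
\begin{array}{ll}
\ell+2\text{ voters:} & \{a,b\},\\
\ell\text{ voters:} & \{d_0,d_1,d_2,d_3,d_4\},\\
\text{ten voters:} & \{x,d_i,d_{i+1},d_{i+2}\}\quad
 (x\in\{a,b\},\ 0\le i\le 4).
\end{array}
\]
Candidate $c$ trails $a$ and $b$ by two votes and ties each $d_i$. Deleting the
last ten voters and two of the first kind ties every contest, so the Young
score is at most twelve. The greedy rule, however, must begin with a voter of
the first kind. Now $c$ trails all seven rivals by one vote, so the rule must
delete a voter of the second kind, and this restores the original deficits. The
rule makes at least $2\ell$ deletions, however it breaks ties.

The difficulty is that a deletion can create deficits as well as reduce them.
In this paper we measure how much this costs. Put
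\[
H(m)=\left(\frac{\sqrt m}{2}\right)^{m},\qquad
L(m)=e^{-m^{3/5}}H(m),\qquad U(m)=m^{20}H(m).
\]
For all sufficiently large $m$ we prove the following.
\begin{enumerate}
\item Every homogeneous voting rule, efficient or not, sometimes elects a
candidate whose Young score is more than $L(m)$ times the minimum
(Theorem~\ref{t:hom}).
\item Suppose ballots are given with binary multiplicities. Unless $\P=\NP$, no
polynomial-time algorithm approximates the Young score to within $L(m)$, and
none finds a candidate whose score is within a factor $L(m)$ of the minimum
(Theorem~\ref{t:tally}).
\item Young's linear program, which is homogeneous and can be solved in
polynomial time on such inputs, achieves ratio $U(m)$ for both tasks
(Theorem~\ref{t:upper}).
\end{enumerate}
For ballots listed one by one, we show that approximating the score well below
this threshold is essentially as hard as computing it exactly
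(Theorem~\ref{t:list}).

All of the lower bounds come from one family of elections. In each of them, a
leading candidate can be repaired either by a few deletions or only by
dismissing the entire electorate. Which case holds depends on a covering
problem of our choice, and can change when the electorate is replicated. For
instance, there is an election with more than $L(m)$ voters in which a certain
candidate needs every voter deleted, yet needs only four deletions once each
voter is duplicated.

\subsection*{Related work}
The closest earlier work is that of Caragiannis et al.~\cite{CCF12}, whose
authors include Covey and Homan. They require the candidate to beat every rival
strictly. They show that the maximization version of the Young score is
$\NP$-hard to approximate to within any factor, and that the deletion version
is $\NP$-hard to approximate to within $n^{1-\varepsilon}$, where $n$ is the
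number of voters. So strong inapproximability was already known, but these
bounds do not determine the optimal ratio as a function of $m$. We allow ties,
as do Young's original rule and the deficit-based definition in~\cite{CH08}.
Our hardness results for the score carry over to the strict version, because
adding one voter who ranks $c$ first makes the strict score of $c$ equal to its
former score with ties. Our upper bound is only for the version with ties.

Young~\cite{You77} gave the linear program for the homogeneous version of his
rule, and Rothe et al.~\cite{RSV03} gave one for Dodgson's. Caragiannis et
al.~\cite{CKKP14} show that the best ratio for a homogeneous approximation of
Dodgson's rule is $\Theta(m\log m)$. Theorems~\ref{t:hom} and~\ref{t:upper}
answer the same question for Young's rule. Fitzsimmons and
Hemaspaandra~\cite{FH19} study elections given with binary multiplicities,
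which is the format used by PrefLib.

The quantity $m^{m/2}$ is familiar from the work of H{\aa}stad~\cite{Has94} on
threshold gates and of Alon and V\~u~\cite{AV97} on anti-Hadamard matrices and
indecomposable hypergraphs, and that work suggested our construction. Kuhlmann
et al.~\cite{KOW26} perturb Hadamard matrices at random to obtain irreducible
zero-sum sequences in $\{-1,1\}^d$ of length $d^{d/2}2^{-d-o(d)}$. We need an
object of the same size that is computed deterministically and is cut out by
inequalities alone, and we build one from quadratic residues. Our upper bound
is a rounding statement in the tradition of the proximity theorems of Cook et
al.~\cite{CGST86} and Eisenbrand and Weismantel~\cite{EW20}. We prove these
tools in the forms we need; our contribution is the theorems about Young's
rule.

\section{Definitions}
\subsection{Elections}
A profile $P$ consists of $n$ voters, each with a total ranking of the same $m$
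candidates. It is given as a \emph{list} if each voter's ranking is written
out, and as a \emph{tally} if each distinct ranking is written once, with its
multiplicity in binary. We write $N$ for the input length, and $kP$ for the
profile having $k$ copies of each voter of $P$.

The \emph{margin} $\mu(c,d)$ is the number of voters who rank $c$ above $d$
minus the number who rank $d$ above $c$. We call $c$ a \emph{Condorcet winner}
if $\mu(c,d)\ge0$ for all $d\ne c$. In particular, every candidate is a
Condorcet winner of the empty profile.

\subsection{Young scores and their approximations}
Fix a candidate $c$. Give voter $i$ the vector $v_i\in\{-1,1\}^{m-1}$ whose
entry for rival $d$ is $1$ exactly when $i$ ranks $c$ above $d$. The
\emph{Young score} is
\[
Y(P,c)=\min\Bigl\{\,n-\sum_i x_i \;:\; \sum_i x_iv_i\ge0,\
x\in\{0,1\}^n\Bigr\}.
\]
Allowing $x\in[0,1]^n$ gives the \emph{homogeneous Young score} $Y^*(P,c)$. It
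satisfies $Y^*(kP,c)=kY^*(P,c)$. By merging identical voters, it can be
computed from a tally in polynomial time. Note that
\begin{equation}\label{e:margin}
Y(P,c)\ \ge\ Y^*(P,c)\ \ge\ \mu(d,c)\qquad\text{for every }d\ne c.
\end{equation}

An algorithm \emph{approximates the Young score to within $\rho$} if its output
always lies between $Y(P,c)$ and $\rho(m)Y(P,c)$. A voting rule maps each
profile to a nonempty set of winners. It has \emph{ratio $\rho$} if every
winner $c$ satisfies $Y(P,c)\le\rho(m)\min_dY(P,d)$. Electing the minimizers of
a $\rho$-approximate score gives a rule of ratio $\rho$. A rule is
\emph{homogeneous} if it has the same winners on $P$ and $kP$ for all $P$ and
all $k\ge1$.

\subsection{Rigid systems and covering instances}
A \emph{rigid system} is a matrix $\Lambda\in\{-1,1\}^{r\times t}$ together
with a vector $w$ of positive integers, with greatest common divisor one, such
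that
\[
\{x\in\R^t:\Lambda x\ge0\}=\R w.
\]
We write $W=\sum_jw_j$. Both $w$ and $-w$ are solutions, so $\Lambda w=0$, and
hence $W$ is even.

A \emph{covering instance} consists of a ground set $E$, subsets
$S_1,\ldots,S_s$ of $E$ (not necessarily distinct), an integer budget $h$ with
$1\le h\le s$, and demands $\beta_e\in\{0,\ldots,h\}$ for $e\in E$. It is
\emph{$k$-solvable} if some $y\in\{0,\ldots,k\}^s$ satisfies
\[
\sum_iy_i=kh\qquad\text{and}\qquad
\sum_{i:\,e\in S_i}y_i\ge k\beta_e\quad(e\in E).
\]
Since $h\le s$, it makes no difference if we require only $\sum_iy_i\le kh$.
Deciding $1$-solvability is $\NP$-hard, as Vertex Cover is a special case.

\section{The generic construction}
We first build a rigid system with very large weights, and then turn it into an
election. Call an $s\times t$ integer matrix \emph{onto} if it maps $\Z^t$ onto
$\Z^s$.

We use Iwaniec's theorem~\cite{Iwa78} that, given $\omega\ge2$ primes, every
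run of $O((\omega\log\omega)^2)$ consecutive integers contains one divisible by
none of them. By the Chinese remainder theorem, we may instead avoid any one
residue class modulo each prime. Applied to the primes that divide $Q$ but not
$\gamma$, this gives the following fact.
\begin{quote}
$(*)$ For all integers $\alpha,\gamma$ and $Q\ne0$, every run of
$O(\log^3(2|Q|))$ consecutive integers contains a $\tau$ such that each prime
dividing both $Q$ and $\alpha+\tau\gamma$ divides both $\alpha$ and $\gamma$.
\end{quote}
Such a $\tau$ can be found in polynomial time, by testing whether
$\gcd(Q,\alpha+\tau\gamma)$ divides
$\gcd(\alpha,\gamma)^{\lceil\log_2(2|Q|)\rceil}$. Small multipliers of this
kind are a known device in extended gcd computations~\cite{Sto97}.

\begin{proposition}\label{p:row}
Let $A$ be an onto $s\times t$ matrix with $s\le t-2$. In polynomial time we
can find a row $u$ of nonnegative integers, each at most a polynomial in the
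encoding length of $A$, such that appending $u$ leaves $A$ onto and $u$ has
Euclidean distance at least one from the row space of $A$.
\end{proposition}
\begin{proof}
Compute a basis of the lattice $\ker A\cap\Z^t$ in polynomial time~\cite{KB79},
and let $f,g$ be two of its vectors. The entries of $f$ have greatest common
divisor one. After reordering coordinates and possibly negating $f$, we have
$f_1=\|f\|_\infty$ and $f_1g_t-g_1f_t\ne0$.

Choose small nonnegative $u_2,\ldots,u_t$ in turn, and write
$\alpha_j=\sum_{i=2}^ju_if_i$. To choose $u_j$, apply $(*)$ with
$\alpha=\alpha_{j-1}$, $\gamma=f_j$ and $Q=f_1$. By induction, every prime
dividing $f_1$ and $\alpha_j$ divides $f_2,\ldots,f_j$. Thus
$\gcd(\alpha_t,f_1)=1$. In the last step, find two admissible values of $u_t$
in disjoint runs, and keep one for which
\[
Q'=\sum_{i\ge2}u_i(f_1g_i-g_1f_i)\ne0.
\]
Finally, use $(*)$ to choose $u_1\ge t+\sum_{i\ge2}u_i$ so that
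$u\cdot f=\alpha_t+u_1f_1$ is coprime to $Q'$.

Since $Q'=f_1(u\cdot g)-g_1(u\cdot f)$, the integers $u\cdot f$ and $u\cdot g$
are coprime. So $u$ maps $\ker A\cap\Z^t$ onto $\Z$, and the enlarged matrix is
onto. Moreover, $f$ is orthogonal to the rows of $A$ and
$u\cdot f\ge tf_1\ge\|f\|_2$, which gives the bound on the distance.
\end{proof}

\begin{proposition}\label{p:rigid}
There is an $r_0$ such that, for every $r\ge r_0$, we can compute in time
polynomial in $r$ a rigid system with $r$ rows and at most $r$ columns for
which
\[
e^{-r^{0.55}}H(r)\le w_1\le W/4\qquad\text{and}\qquad W\le r^r.
\]
\end{proposition}
\begin{proof}
The plan is to perturb the quadratic residue matrix so that its determinant
stays large while three extra columns make it onto. This prevents the minors
that describe its kernel from sharing a factor.

For large $x$ there is a prime in $[x-x^{0.525},x]$~\cite{BHP01}. So we can
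find a prime $p$ with $r-2r^{0.525}\le p\le r-\sqrt r$. Identify $\Z^p$ with
the ring $R=\Z[z]/(z^p-1)$. Let $J=\sum_{i=0}^{p-1}z^i$, let $G$ be the sum of
$z^i$ over the nonzero squares $i$ modulo $p$, and let $\nu$ be a nonsquare.
Multiplication by $G+z^\nu$ is given by a circulant $0/1$ matrix $M$.

By the evaluation of the quadratic Gauss sum, $(2G+1)^2=p^*$ in $R/(J)$, where
$p^*=\pm p\equiv1\pmod4$. So $G$ has absolute value at least $(\sqrt p-1)/2$ at
each primitive $p$th root of unity. The eigenvalues of $M$ are the values of
$G+z^\nu$ at these roots, together with $(p+1)/2$. Hence
\[
|\det M|\ge\bigl((\sqrt p-3)/2\bigr)^p.
\]
Since $R/(J)$ is torsion-free, we also have $G^2+G+(1-p^*)/4=0$ there. In
$R/(J,G+z^\nu)$ the element $z^\nu=-G$ therefore satisfies a monic integer
quadratic. As $z$ is a power of $z^\nu$, this quotient is generated additively
by $1$ and $z^\nu$. Also $(J)=\Z J$. So the $p\times(p+3)$ matrix $A$, obtained
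from $M$ by appending the coefficient vectors of $J$, $1$ and $z^\nu$ as
columns, is an onto $0/1$ matrix.

Apply Proposition~\ref{p:row} twice, appending rows $u$ and $u'$ with entries
at most $p^{O(1)}$. The resulting $(p+2)\times(p+3)$ matrix $A'$ is onto. So
the vector $\xi$ of its signed maximal minors spans its kernel and has greatest
common divisor one. The Cauchy--Binet formula and the distance bounds give
\begin{equation}\label{e:xi}
\|\xi\|_2=\sqrt{\det(A'A'^{T})}\ge\sqrt{\det(AA^{T})}\ge|\det M|.
\end{equation}

Next we express $u\cdot x=0$ by equations with $0/1$ coefficients, using the
standard splitting into bits (see, e.g.,~\cite{KPW19}). Write
$u=\sum_{i=0}^\ell2^iu^{(i)}$ with $0/1$ rows $u^{(i)}$ and $\ell=O(\log p)$.
Introduce variables $y_i,y_i',y_i''$ for $1\le i\le\ell$, with the equations
$y_i+y_i'=0$ and $y_i+y_i''=0$, and impose
\[
u^{(i)}\cdot x+y_i+y'_{i+1}+y''_{i+1}=0\qquad(0\le i\le\ell),
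\]
omitting variables whose index is $0$ or $\ell+1$. These equations say exactly
that $-y_i=y_i'=y_i''=\sum_{j\ge i}2^{j-i}u^{(j)}\cdot x$ and $u\cdot x=0$. Do
the same for $u'$, and for the sum $\sigma$ of the rows of $A$. Choose $j$ with
$|\xi_j|=\|\xi\|_\infty$, and add three more variables, each with an equation
saying that its sum with $x_j$ is zero. Call all of these $O(\log p)$ equations
\emph{auxiliary}. Add one last variable, which occurs in none of them.

Pad all coefficient rows with zeros to the full set of variables, and let
$\one$ be the all-ones row. Form the $\pm1$ matrix $\Lambda'$ with the rows
\begin{itemize}
\item $\one$ and $-\one$;
\item $2a-\one$ and $\one-2a$, for each auxiliary coefficient row $a$;
\item $2a-\one$, for each row $a$ of $A$.
\end{itemize}
Consider a real vector on which all these rows are nonnegative. Its entries sum
to zero. So it satisfies the auxiliary equations, and its original part $x$
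satisfies $Ax\ge0$. The auxiliary equations give $\sigma\cdot x=0$, whence
$Ax=0$ and then $A'x=0$. Conversely, every solution of $A'x=0$ extends uniquely
to such a vector, and the added variables are integer linear functions of $x$.
The solution set is thus the line spanned by an integer extension of $\xi$.

Delete the columns where that extension is zero, and negate the columns where
it is negative. This gives a rigid system with $p+O(\log p)\le r$ rows and at
most $r$ columns. Repeat rows until there are $r$. At least four weights equal
$\|\xi\|_\infty$, and we take one of them as $w_1$. By~\eqref{e:xi},
\[
\ln w_1\ge p\ln\frac{\sqrt p-3}{2}-\ln(p+3)
\ge\ln H(r)-O(r^{0.525}\log r).
\]
Finally, the kernel of $\Lambda$ is a line. So some nonzero integer multiple of
$w$ is a vector of signed minors of $\Lambda$, and Hadamard's inequality gives
$W\le r\cdot r^{r/2}\le r^r$.
\end{proof}

The next proposition supplies the elections for all of our lower bounds.

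\begin{proposition}\label{p:election}
Let $\I_a$ and $\I_b$ be covering instances with the same budget $h$ and
disjoint ground sets $E_a$ and $E_b$, having $q\ge3$ elements and $s$ sets in
total. Suppose the rigid system of Proposition~\ref{p:rigid} with $r$ rows has
$w_1\ge(q+2)^2s$. In time polynomial in $q$, $s$ and $r$ we can compute the
tally of a profile $P$, with $W+h$ voters and $r+q+8$ candidates including $a$
and $b$, such that for every $k\ge1$:
\begin{enumerate}
\item for $c\in\{a,b\}$, we have $Y(kP,c)=kh$ if $\I_c$ is $k$-solvable, and
$Y(kP,c)\ge W+kh$ otherwise;
\item every other candidate $c$ has $Y(kP,c)\ge W/4$.
\end{enumerate}
\end{proposition}
\begin{proof}
The candidates are $K=\{a,b\}\cup E_a\cup E_b$ and $r+6$ \emph{guards}. The
rankings of $K$ encode the two instances. The guards dictate how many voters
may be deleted, and from which group.

\emph{Rankings of $K$.} There are $w_1+h$ \emph{free} voters. For each set $S$
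of $\I_a$, one free voter ranks $b$ first, then $S$, then $a$, then the rest.
For each set $S$ of $\I_b$, one free voter ranks $a$ first, then $S$, then $b$,
then the rest. The other free voters share a ranking that begins with $a>b$. We
choose the remaining voters so that the whole profile has these margins:
\begin{align*}
\mu(a,e)&=h-2\beta_e, & \mu(b,e)&=h && (e\in E_a),\\
\mu(b,e)&=h-2\beta_e, & \mu(a,e)&=h && (e\in E_b).
\end{align*}
We also arrange $E_a\cup E_b$ in a cycle and give each element margin $h+2$
over its successor. Each other pair, including $\{a,b\}$, gets margin $h$ in an
arbitrary direction.

To achieve this, add the reverse of each free voter's ranking, and $h$ copies
of one fixed ranking. All margins are now $\pm h$, and each must change by an
even amount of at most $2h+2$. Following McGarvey~\cite{McG53}, the two
rankings $c>d>e_1>\cdots>e_q$ and $e_q>\cdots>e_1>c>d$ raise $\mu(c,d)$ by two
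and affect no other pair. We need at most $\binom{q+2}{2}(h+1)\le w_1-h$ such
pairs of voters. The number of voters still unassigned is $W-2w_1-2h$, which is
even and at least $2(w_1-h)$. Any that are left over are split equally between
one ranking and its reverse.

\emph{Placing the guards.} Divide the voters into classes, one for each column
of $\Lambda$. Class $1$ consists of the free voters, and class $j\ge2$ has
$w_j$ voters. Append to $\Lambda$ three copies of its first row and three
copies of the negation of that row. The system remains rigid. There is one
guard for each row, and we call the six new ones $g_1,g_2,g_3$ and
$g_4,g_5,g_6$. A voter of class $j$ ranks guard $g$ below all of $K$ if
$\Lambda_{gj}=1$, and above all of $K$ otherwise.

Every voter thus has one of the two triples above $K$ and the other below. On
each side of $K$, the triple is ranked ahead of the other guards, which follow
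in a fixed order. To order the triples internally, split the voters into three
groups whose sizes differ by at most one, and let each group use a different
cyclic rotation. (Rothe et al.~\cite{RSV03} use rotating clones for a similar
purpose.) If we list equal rankings of $K$ consecutively, with the free voters
first, and take classes and groups to be intervals, then there are polynomially
many distinct rankings and the tally is easy to compute.

\emph{Scores of the guards.} Each of $g_1,\ldots,g_6$ loses to another member
of its triple by at least $n-2\lceil n/3\rceil\ge W/4$. Let $g$ be any other
guard. A voter who ranks $g$ below $K$ prefers both $g_1$ and $g_4$ to $g$.
Every other voter prefers exactly one of them to $g$. Since $\Lambda w=0$, at
least $W/2$ voters rank $g$ below $K$, and so $\mu(g_1,g)+\mu(g_4,g)\ge W$.
By~\eqref{e:margin}, every guard has score at least $W/4$ in $kP$.

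\emph{Scores in $K$.} Suppose that some deletions make $c\in K$ a Condorcet
winner of $kP$, leaving $x_j$ voters of class $j$. The contests with the guards
give $\Lambda x\ge0$, so $x=\lambda w$. Here $\lambda$ is an integer, because
the weights have greatest common divisor one, and $0\le\lambda\le k$, because
$0\le x_2\le kw_2$. The number of deletions is $(k-\lambda)W+kh$. So either at
least $W+kh$ voters were deleted, or exactly $kh$ were and all of them were
free. Conversely, after any $kh$ free voters are deleted, $c$ ties every guard.

An element of $E_a\cup E_b$ loses some contest by $k(h+2)>kh$, so its score is
at least $W+kh$. Now let $c=a$, and delete $kh$ free voters. The only free
voters who rank $e\in E_a$ above $a$ are those representing sets of $\I_a$ that
contain $e$. If $y_e$ of them are deleted, the margin of $a$ over $e$ becomes
\[
k(h-2\beta_e)-kh+2y_e=2(y_e-k\beta_e).
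\]
So $a$ can become a Condorcet winner in this way only if $\I_a$ is
$k$-solvable. If it is, delete the voters given by a solution. The margins over
$E_a$ become nonnegative. Those over $E_b$ start at $kh$ and fall by at most
$kh$. The margin over $b$ starts at no less than $-kh$ and rises by $kh$. Hence
$Y(kP,a)=kh$. The same argument applies to $b$.
\end{proof}

We will twice use the following choice of parameters. If $m$ is large and
$q,s\le\sqrt m$, take $r=m-q-8$. Then
$\ln H(m)-\ln H(r)=O(\sqrt m\log m)$, so $w_1\ge e^{-2m^{0.55}}H(m)$. Thus
Proposition~\ref{p:election} applies, and gives a profile with exactly $m$
candidates and
\begin{equation}\label{e:gap}
W>4mL(m).
\end{equation}

\section{Approximating Young's rule homogeneously}
\begin{theorem}\label{t:hom}
For every sufficiently large $m$ there is a profile $P$ with $m$ candidates,
including $a$ and $b$, and $n>4mL(m)$ voters, such that:
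\begin{enumerate}
\item $Y(P,a)=n$, although $Y^*(P,a)\le2$;
\item in $2P$, candidate $a$ has score $4$ and all others have score above
$mL(m)$;
\item in $3P$, candidate $b$ has score $6$ and all others have score above
$mL(m)$.
\end{enumerate}
Consequently, no homogeneous voting rule has ratio $L(m)$ on profiles with $m$
candidates.
\end{theorem}
\begin{proof}
Let the elements of $\I_a$ be the two-element subsets of $\{1,\ldots,4\}$, and
let those of $\I_b$ be the three-element subsets of $\{1,\ldots,6\}$. In each
instance, $S_i$ consists of the subsets that contain $i$. All demands are one
and the budget is two.

In either instance the complement of an element is again an element. A solution
$y$ for a given $k$ has total $2k$, and has sum at least $k$ on each element
and on its complement. So it has sum exactly $k$ on every element, which forces
all the $y_i$ to be equal. Conversely, equal values with total $2k$ meet every
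demand. Thus $\I_a$ is $k$-solvable exactly when $2$ divides $k$, and $\I_b$ is
$k$-solvable exactly when $3$ divides $k$. The three items now follow from
Proposition~\ref{p:election}, from~\eqref{e:gap}, and from
$Y^*(P,a)\le Y(2P,a)/2$.

A homogeneous rule elects some candidate $c$ in both $2P$ and $3P$. If
$c\ne a$, then $c$ violates the ratio in $2P$. If $c=a$, then it does so in
$3P$.
\end{proof}

\section{Approximating Young's rule efficiently}
\begin{theorem}\label{t:tally}
Suppose profiles are given as tallies. Unless $\P=\NP$, no polynomial-time
algorithm approximates the Young score to within $L(m)$ for all sufficiently
large $m$, and no polynomial-time voting rule has ratio $L(m)$ for all
sufficiently large $m$.
\end{theorem}
\begin{proof}
An approximate score yields a rule with the same ratio, so suppose we have such
a rule. Take any two instances of Vertex Cover, with budgets at most their
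numbers of vertices. Adding a disjoint edge and raising the budget by one does
not change the answer. So we may assume that they have the same budget $h\ge1$
and at least three edges in total. Regard them as covering instances $\I_a$ and
$\I_b$, and build $P$ with a sufficiently large $m\ge(q+s)^2$ of polynomial
size.

If at least one instance is $1$-solvable, the minimum Young score is $h\le m$.
By~\eqref{e:gap}, every winner then has score less than $W/4$. So every winner
is a candidate $c\in\{a,b\}$ for which $\I_c$ is $1$-solvable. Given two
instances of which at least one is positive, we can therefore select a positive
one in polynomial time.

As Selman~\cite{Sel79} observed, this implies $\P=\NP$. Given a Boolean
formula, set its first variable both ways, reduce the two resulting formulas to
Vertex Cover, and keep the selected one. Repeating this for each variable ends
in a satisfying assignment whenever there is one.
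\end{proof}

These elections have too many voters to be listed in polynomial time. Lists
also allow a trivial approximation: report $n$ when there are few voters, and
compute the score exactly when the list is long enough to pay for it. We show
next that, well below the threshold, this method is optimal up to a constant
factor in the argument of the ratio.

\begin{theorem}\label{t:list}
Suppose profiles are given as lists. Fix $\varepsilon>0$. Let $\rho$ take
positive integer values, be computable in time polynomial in $m$, and satisfy
$\rho(m)\le m^{(1/2-\varepsilon)m}$ for all large $m$.
\begin{enumerate}
\item If the Young score can be computed exactly in time $(N\rho(m))^{O(1)}$,
then it can be approximated to within $\rho$ in polynomial time.
\item If it can be approximated to within $\rho$ in polynomial time, then it
can be computed exactly in time $(N\rho(Cm))^{O(1)}$, for some constant $C$. If
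moreover $\rho(m)=m^{O(1)}$, then $\P=\NP$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, output zero if $c$ is a Condorcet winner. Otherwise output
$n$ if $n\le\rho(m)$, and run the exact algorithm if $n>\rho(m)$.

For the second part we may assume $m\ge3$. Take the rivals of $c$ as elements,
and let $S_i$ be the set of rivals that voter $i$ ranks above $c$. Deleting $h$
voters makes $c$ a Condorcet winner exactly when their sets cover each rival
$d$ at least $\lceil(h-\mu(c,d))/2\rceil$ times. We can try every $h\le n$,
raising negative demands to zero and answering directly if $h=0$ or some demand
exceeds $h$. So it suffices to decide, within the stated time, whether an
arbitrary covering instance with $m-1$ elements is $1$-solvable. This also
proves the last claim, since that problem is $\NP$-hard.

We first reduce the number of sets. Merging equal sets gives an integer system
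with $t\le2^{m-1}$ bounded variables, whose subdeterminants are at most
$\Delta=m^{m/2}$ in absolute value. Compute a real solution, and reject if
there is none. By the theorem of Cook et al.~\cite{CGST86}, if an integer
solution exists then one exists within $t\Delta$ of this real solution in every
coordinate. Commit to the copies of sets that these bounds force, discard the
copies that they exclude, and adjust the budget and demands. Apart from the
trivial cases above, this leaves an equivalent covering instance, no larger
than before, with $s'\le2t^2\Delta\le m^{3m}$ sets.

Let $\I_a$ and $\I_b$ be disjoint copies of it, so that $q=2m-2$ and $s=2s'$.
Put $m'=Cm$ and $T=4m^2s\rho(m')$, where $C$ is a large integer. Write $w_1(r)$
for the first weight given by Proposition~\ref{p:rigid}, and let $r$ be the
least integer with $r\ge r_0$ and $w_1(r)\ge T$. If $C$ is large enough, then
for all $m\ge3$,
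\[
\ln T\le\Bigl(\frac12-\varepsilon+\frac6C\Bigr)m'\ln m'
\le\Bigl(\frac12-\frac\varepsilon2\Bigr)m'\ln m'
\le\ln w_1(m'-q-8).
\]
Hence $r+q+8\le m'$. Also, either $r$ is bounded by a constant or
$T>w_1(r-1)\ge r^{r/3}$. In both cases $W\le r^r=O(T^3)$.

So we can write out the profile of Proposition~\ref{p:election} as a list in
time $(N\rho(m'))^{O(1)}$. Add candidates at the bottom of every ranking until
there are $m'$; this does not change the score of $a$. That score is at most
$s$ if the instance is $1$-solvable, and is at least $W>s\rho(m')$ otherwise.
One call to the approximation algorithm tells these cases apart.
\end{proof}

\section{A matching approximation}
We now show that $Y$ exceeds $Y^*$ by at most a polynomial multiple of $H(m)$.
One can split a fractional solution into small integer solutions and round each
coefficient down, but there may be exponentially many coefficients. The purpose
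of the propositions below is to avoid that loss.

Let $r=m-1$ be large, and put $\Gamma=2(r+1)^2H(r)$. An \emph{item} is an index
$i$ with a vector $v_i$ that either lies in $\{-1,1\}^r$ or is the negative of
a unit coordinate vector. A \emph{balanced weighting} of a finite set $I$ of
items is an $x\in[0,1]^I$ with $\sum_ix_iv_i=0$. Its \emph{mass} is
$\sum_ix_i$. A set of items is \emph{zero-sum} if its vectors add up to zero.

\begin{proposition}\label{p:circuit}
Every balanced weighting $x$ is a finite sum $\sum_g\lambda_gg$, where
$\lambda_g\ge0$ and each $g$ is a nonnegative integer vector with
$\sum_ig_iv_i=0$ and $\|g\|_1\le\Gamma$. For every $F\subseteq I$ there is a
balanced weighting $x'\le x$ that vanishes on $F$ and whose mass is smaller by
at most $|F|\Gamma$.
\end{proposition}
\begin{proof}
Consider an extreme ray of the cone $\{g\ge0:\sum_ig_iv_i=0\}$. The vectors in
its support have only one linear relation, up to scaling. They include $k+1$
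sign vectors, for some $k\ge0$, and no negated unit vector twice. Remove the
coordinates of those unit vectors. The truncated sign vectors again have
exactly one relation, so they have rank $k\le r$.

If $k\ge1$, the relation is given by $k\times k$ minors of a $\pm1$ matrix.
These are divisible by $2^{k-1}$ and have absolute value at most $k^{k/2}$. So
we can scale the ray to give the sign vectors integer coefficients of at most
$2H(k)\le2H(r)$. If $k=0$, use the coefficient one. Each unit vector then has
an integer coefficient that is at most the sum of those of the sign vectors.
Hence $\|g\|_1\le\Gamma$.

For the second claim, drop every $g$ whose support meets $F$. For each
$i\in F$, the coefficients of the vectors $g$ with $g_i\ge1$ add up to at most
$x_i\le1$.
\end{proof}

We use the flatness theorem~\cite{KL88}: there is a constant $C_0$ such that,
if a nonempty compact convex set in $\R^d$ misses a lattice of full rank, then
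some nonzero linear functional that is integral on the lattice varies by at
most $C_0d^2$ over the set.

\begin{proposition}\label{p:flat}
Given finitely many vectors $b_g\in\Z^d$ and reals $\lambda_g\ge0$, there are
reals $0\le\lambda'_g\le\lambda_g$ with $\sum_g\lambda'_gb_g\in\Z^d$ and
$\sum_g(\lambda_g-\lambda_g')=O(d^3)$.
\end{proposition}
\begin{proof}
Put $\varphi=C_0d^2+1$, and let $V$ be the span of the $b_g$ with
$\lambda_g>0$. We show by induction on $\dim V$ that a total decrease of
$\varphi\dim V$ suffices. This is clear if $V=\{0\}$. Otherwise consider
\[
\Bigl\{\sum_g(\lambda_g-\eta_g)b_g\;:\;0\le\eta_g\le\lambda_g,\
\sum_g\eta_g\le\varphi\Bigr\}\subseteq V.
\]
If this set meets $\Z^d\cap V$, we are done. If not, some nonzero functional
$f$ on $V$, integral on $\Z^d\cap V$, varies by less than $\varphi$ over it.
Let $\lambda^+$ and $\lambda^-$ be the sums of the positive $\lambda_g$ with
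$f(b_g)\ge1$ and with $f(b_g)\le-1$, respectively. The variation is at least
$\min(\varphi,\lambda^+)+\min(\varphi,\lambda^-)$, so
$\lambda^++\lambda^-<\varphi$. Set all these coefficients to zero. The
remaining vectors lie in the kernel of $f$, and the induction hypothesis
applies.
\end{proof}

The next proof uses Fourier inversion to show that an unlikely event has
positive probability, in the spirit of Kuperberg et al.~\cite{KLP17}.

\begin{proposition}\label{p:zero}
Let $r$ be sufficiently large. If $I$ has a balanced weighting of mass at least
$r^{16}\Gamma$, then $I$ has a nonempty zero-sum subset.
\end{proposition}
\begin{proof}
Suppose it has none. For $\theta\in\R^r$, write
$\theta\cdot v_i=n_i(\theta)+\delta_i(\theta)$, with $n_i(\theta)\in\Z$ and
$-1/2<\delta_i(\theta)\le1/2$. Over $r^2$ rounds we will find sets
$I=I_1\supseteq I_2\supseteq\cdots$, points $\theta_\ell$, and items
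$i_\ell\in I_\ell$ such that
\begin{equation}\label{e:round}
|\delta_{i_\ell}(\theta_\ell)|>\frac1{4r^2}\qquad\text{and}\qquad
|\delta_i(\theta_\ell)|\le r^{-5}\quad\text{for all }i\in I_{\ell+1}.
\end{equation}
We will then see that the torus $\R^r/\Z^r$ has no room for so many such
points.

Scale the weighting down to mass exactly $r^{16}\Gamma$. Round $\ell$ starts
with a balanced weighting $x$ of $I_\ell$. Each round lowers the mass by at
most $2r^{13}\Gamma$, so the mass always lies between $r^{16}\Gamma/2$ and
$r^{16}\Gamma$. A round has three steps.

\emph{Step 1: adjusting the weighting.} Choose a maximal $B\subseteq I_\ell$
whose subsets all have different vector sums, and let $d=|B|$. Then
$2^d\le(2d+1)^r$, so $d+1\le r^2$. By maximality, for each $i\in I_\ell$ there
is a $u_i\in\{-1,0,1\}^B$ with $v_i=\sum_{j\in B}u_{ij}v_j$.

Decompose $x$ as in Proposition~\ref{p:circuit}. Apply
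Proposition~\ref{p:flat} to the vectors $b_g=\sum_ig_iu_i$ and the coefficients
$\lambda_g/2$, and double the resulting coefficients. This gives a balanced
weighting $x'\le x$ with $\sum_ix'_iu_i\in2\Z^B$, at a loss of $O(r^6)\Gamma$
in mass. Let $y$ be a vertex of the polytope
\[
\Bigl\{y\in[0,1]^{I_\ell}\;:\;\sum_iy_iu_i=\sum_ix'_iu_i,\
\sum_iy_i=\sum_ix'_i\Bigr\}.
\]
Then $y$ is balanced, and the set $F$ of items with $0<y_i<1$ has size at most
$d+1\le r^2$. Let $S=\{i:y_i=1\}$. We have $\Gamma\le|S|\le r^{16}\Gamma$.

\emph{Step 2: finding $\theta_\ell$ and $i_\ell$.} Call $\theta$ \emph{major}
if $\sum_{i\in S}\delta_i(\theta)^2\le r^3$. We claim that some major $\theta$
has $|\delta_i(\theta)|>1/(4r^2)$ for some $i\in I_\ell$. Suppose not, and
consider any major $\theta$. For every $i\in I_\ell$, the integer
\[
n_i-\sum_{j\in B}u_{ij}n_j=\sum_{j\in B}u_{ij}\delta_j-\delta_i
\]
has absolute value at most $1/4$, so it is zero. As $y$ is balanced,
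\[
\sum_iy_i\delta_i=-\sum_iy_in_i=-\sum_{j\in B}n_j\sum_iy_iu_{ij}\in2\Z.
\]
The items of $F$ contribute at most $1/4$ in absolute value to the left side.
So $\sum_{i\in S}\delta_i$ is within $1/4$ of an even integer.

By Fourier inversion, a uniformly random subset of $S$ is zero-sum with
probability
\[
\int\prod_{i\in S}\frac{1+e^{2\pi\sqrt{-1}\,\theta\cdot v_i}}{2}\,d\theta
=\int\cos\Bigl(\pi\sum_{i\in S}\delta_i\Bigr)\prod_{i\in S}\cos(\pi\delta_i)
\,d\theta,
\]
where the integrals are over $[-1/2,1/2]^r$. Note that
$0\le\cos(\pi\delta)\le e^{-\delta^2}$ for $|\delta|\le1/2$. So the integrand
on the right is nonnegative at major points, and is at least $-e^{-r^3}$
elsewhere. On the box $\|\theta\|_\infty\le1/(4r|S|)$ we have
$|\delta_i|\le1/(4|S|)$ for all $i$, and the integrand is at least
$\cos(\pi/4)(1-\pi^2/32)>1/4$. Since $r^3<|S|\le e^{O(r\log r)}$, the
probability is at least
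\[
\tfrac14(2r|S|)^{-r}-e^{-r^3}\ \ge\ e^{-O(r^2\log r)}\ >\ 2^{-|S|}.
\]
So the empty set is not the only zero-sum subset of $S$. This contradiction
proves the claim, and we let $\theta_\ell$ and $i_\ell$ be as it provides.

\emph{Step 3: discarding items.} Let $I_{\ell+1}$ consist of the $i\in S$ with
$|\delta_i(\theta_\ell)|\le r^{-5}$. As $\theta_\ell$ is major, at most
$r^{13}$ items of $S$ are left out. Use Proposition~\ref{p:circuit} to make $y$
vanish on these items and on $F$. The round has lost mass at most
$(O(r^6)+r^{13}+r^2)\Gamma\le2r^{13}\Gamma$, and~\eqref{e:round} holds.

Now consider the $2^{r^2}$ subset sums of $\theta_1,\ldots,\theta_{r^2}$. Let
$\theta$ be the difference of the sums of two distinct subsets, and let $\ell$
be the largest index at which the subsets differ. By~\eqref{e:round}, the
distance from $\theta\cdot v_{i_\ell}$ to the nearest integer exceeds
$1/(4r^2)-r^{-3}\ge1/(8r^2)$. So some coordinate of $\theta$ is more than
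$1/(8r^3)$ from every integer. If we cut the torus into cubes of side
$1/(8r^3)$, no two subset sums fall into the same cube. Hence
$2^{r^2}\le(8r^3)^r$, which is false for large $r$.
\end{proof}

\begin{theorem}\label{t:upper}
For all sufficiently large $m$, every profile $P$ with $m$ candidates and every
candidate $c$ satisfy
\[
Y^*(P,c)\le Y(P,c)\le Y^*(P,c)+m^{19}H(m).
\]
For such $m$, the Young score can be approximated to within $U(m)$ in
polynomial time, on lists or on tallies. The rule that elects the candidates
minimizing $Y^*$ is homogeneous, runs in polynomial time, and has ratio $U(m)$.
\end{theorem}
\begin{proof}
Regard the voters as items, and add $n$ items for each of the $r$ negated unit
vectors. An optimal fractional solution has $0\le\sum_ix_iv_i\le n$ in each
coordinate, so it extends to a balanced weighting. Among the balanced
weightings that give the voters total weight $n-Y^*(P,c)$, choose a vertex $x$.
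It has at most $r+1$ fractional entries.

Let $Z$ be a maximal zero-sum subset of $\{i:x_i=1\}$, and set the weights on
$Z$ to zero. What remains is balanced. By Proposition~\ref{p:circuit}, we can
make it vanish on the fractional items as well, at a loss of at most
$(r+1)\Gamma$. The result is supported on $\{i:x_i=1\}\setminus Z$, which has
no nonempty zero-sum subset. By Proposition~\ref{p:zero}, the total weight that
$x$ places outside $Z$ is therefore at most
\[
(r^{16}+r+1)\Gamma\le m^{19}H(m).
\]
The added items have nonpositive vectors, so the voters in $Z$ have a
nonnegative vector sum. Keeping only these voters makes $c$ a Condorcet winner,
and there are at least $n-Y^*(P,c)-m^{19}H(m)$ of them. This proves the
displayed bound.

If $c$ is a Condorcet winner of $P$, both scores are zero. Otherwise
$Y^*(P,c)\ge1$ by~\eqref{e:margin}, and so
\[
Y(P,c)\le Y^*(P,c)+\lceil m^{19}H(m)\rceil\le U(m)Y^*(P,c)\le U(m)Y(P,c).
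\]
The second expression is the required approximate score. Finally, if $c$
minimizes $Y^*$, then every candidate $d$ satisfies
$Y(P,c)\le U(m)Y^*(P,d)\le U(m)Y(P,d)$.
\end{proof}

\section{Conclusion}
With ties allowed, the best possible approximation of the Young deletion score
has ratio $(\sqrt m/2)^me^{\pm O(m^{3/5})}$ in two settings: for homogeneous
rules and, assuming $\P\ne\NP$, for polynomial-time algorithms on tallies. The
corresponding ratio for homogeneous approximations of Dodgson's rule is only
$\Theta(m\log m)$. So the kind of edit that a rule allows matters far more than
the similar definitions suggest.

Two questions remain. For lists, Theorem~\ref{t:list} ties the optimal ratio to
the exact complexity of the Young score as a function of $m$, and we have not
determined that complexity. Also, Theorem~\ref{t:upper} computes an approximate
score and an approximate winner, but it proves only that a suitable set of
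deletions exists. Can such a set be found in polynomial time with the same
ratio?

\end{document}
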